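# Faster forward-backward-forward splitting for pseudo-monotone inclusions with Hölder continuous operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for a zero of a pseudo-monotone sum $A+B+C$, where $A$ is locally $\nu$-Hölder continuous, $B$ is Lipschitz continuous and $C$ is maximally monotone. Chorobura, Necoara and Pesquet reach residual $\epsilon$ in $O(\epsilon^{-2/\nu})$ iterations and ask whether this rate can be improved. We give a forward-backward-forward algorithm that uses no problem constant and whose iterates converge for every $\nu$, under weaker hypotheses than theirs. Its complexity is $O(\epsilon^{-2(1+\alpha)/(\alpha(1+\nu))})$, where $\alpha\in[\nu,1]$ is a one-sided Hölder exponent of the sum. The value $\alpha=\nu$ is always admissible. A monotone $A$ gives $\alpha=1$ and complexity $O(\epsilon^{-4/(1+\nu)})$. Under the Minty condition, we prove a matching lower bound for deterministic methods. When $A$ is the gradient of a possibly nonconvex function and $C$ is a subdifferential, a second algorithm has complexity $O(\epsilon^{-(1+\nu)/\nu}\log(1/\epsilon))$, even if $B$ is neither monotone nor a gradient.

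## 1. Introduction

Let $\mathbb H$ be a Euclidean space. This paper concerns the inclusion
$$\text{find } z\in\mathbb H\ \text{ such that }\ 0\in Tz:=Az+Bz+Cz. \tag{1}$$
Here $C$ is maximally monotone, $B$ is Lipschitz continuous, and $A$ is Hölder continuous of order $\nu\in\,]0,1]$ on bounded sets. The sum $T$ is pseudo-monotone or, more generally, satisfies the Minty condition. Saddle point problems and fractional programs are typical instances. An *$\epsilon$-solution* is a pair $(p,u)$ with $u\in Tp$ and $\|u\|\le\epsilon$. We seek bounds on the cost of an $\epsilon$-solution that do not involve the dimension.

*Previous work.* The forward-backward-forward method is due to Tseng [20]. Thong and Vuong [19] proved convergence of a linesearch version for pseudo-monotone variational inequalities. For such problems with a Hölder operator, Dang and Lan [8] obtained the complexity $O(\epsilon^{-2/\nu})$.

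Chorobura, Necoara and Pesquet [7] treat (1) with explicit stepsizes computed from the constants of the problem. For $\nu=1$, they prove convergence of the iterates and the residual rate $o(k^{-1/2})$ [7, Theorems 1 and 2]. For $\nu<1$, they fix $\epsilon$ in advance and obtain $O(\epsilon^{-2/\nu})$ [7, Theorem 4]. They note that this is worse than the bounds $O(\epsilon^{-2/(1+\nu)})$ of Nesterov [13] for convex minimization and $O(\epsilon^{-(1+\nu)/\nu})$ of Yashtini [21] for nonconvex minimization, and they leave sharper rates open.

Recent work on Hölder operators deals with the monotone case. The parameter-free method of [22] has complexity $O(\epsilon^{-2/\nu})$. For $\nu>1/3$, the anchored methods of [25] reach the exponent $2/(3\nu-1)$, up to a logarithm. Beyond monotonicity, Liu et al. [11] apply an inexact proximal point method to weakly monotone problems with a Minty solution. The cutting-plane methods of [2, 16] depend logarithmically on $1/\epsilon$, but their cost grows with the dimension.

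*Contributions.* The table lists our bounds. In each row, the bound of [7] has order $\epsilon^{-2/\nu}$.

| Additional structure | Complexity | Result |
|---|---|---|
| none | $\epsilon^{-2/\nu}$, with convergent iterates and no constant needed | Theorem 1 |
| $T$ hypomonotone of order $\alpha$ | $\epsilon^{-2(1+\alpha)/(\alpha(1+\nu))}$, optimal | Theorems 1, 3 |
| $A$ monotone | $\epsilon^{-4/(1+\nu)}$, optimal | Theorems 1, 3 |
| $A$ a gradient, $C$ a subdifferential | $\epsilon^{-(1+\nu)/\nu}\log(1/\epsilon)$ | Theorem 2 |

(i) *Adaptive algorithm.* One method covers the first three rows without knowing which of them applies. Its exponent is below $2/\nu$ whenever $\alpha>\nu$. For monotone $A$, it stays below $4$ as $\nu\to0$.

(ii) *Gradient case.* Up to a logarithm, the rate of [21] survives the addition of a Lipschitz operator that has no potential. Every example in [7] falls under one of the last two rows.

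(iii) *Lower bounds.* The bound in (i) is optimal for deterministic methods under the Minty condition. As a complement, we show that the exponent $2/\nu$ cannot be lowered under the hypotheses of [7] alone. Some structure, as in (i) or (ii), is therefore necessary.

Several ingredients are borrowed. The first algorithm combines Halpern anchoring [9, 10], a stepsize test with slack [13, 18], recursive regularization [1, 6] and proximal restarts as in [11]. The second uses the hybrid extragradient step of [17] and a form of nested Lookahead averaging [5, 24], which we analyze by the subdivision argument of Young integration [23]. Unlike the method of [7], both algorithms may reject a stepsize. All rejections are counted in our bounds.

## 2. Background

We write $\bar B(a,t)$ for a closed ball, $P_D$ and $N_D$ for the projection onto and the normal cone to a closed convex set $D$, and $t_+=\max\{t,0\}$. The operator $T$ is *pseudo-monotone* if, for $u\in Tx$ and $u'\in Ty$, the inequality $\langle u,y-x\rangle\ge0$ implies $\langle u',y-x\rangle\ge0$.

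A maximally monotone operator $C$ has a closed graph, and its resolvent $J_{\gamma C}=(\mathrm{Id}+\gamma C)^{-1}$ is everywhere defined and nonexpansive [3]. In particular,
$$\|J_{\gamma C}y-x\|\le\|y-x-\gamma c\|\qquad(c\in Cx). \tag{2}$$
We also use the identity
$$\|y-\gamma u-a\|^2=\|y-a\|^2-\|y-p\|^2+\|y-p-\gamma u\|^2-2\gamma\langle u,p-a\rangle \tag{3}$$
and the following standard existence result.

**Lemma 1.** *Let $C$ be maximally monotone with closed convex domain $D$. Let $G:D\to\mathbb H$ be continuous, $a\in D$ and $t>0$. Suppose that $\langle s,p-a\rangle>0$ whenever $\|p-a\|=t$ and $s\in Gp+Cp$. Then $G+C$ has a zero in $\bar B(a,t)$.*

*Proof.* Put $K=\bar B(a,t)$. A sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other [14]. This applies to $C+N_K$. By Brouwer's theorem, $J_{C+N_K}\circ(\mathrm{Id}-G)$ has a fixed point $p\in D\cap K$, so $-Gp\in Cp+N_Kp$. The hypothesis excludes $\|p-a\|=t$. Hence $N_Kp=\{0\}$. ∎

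## 3. Assumptions and examples

Set $F=A+B$, $D=\operatorname{dom}C$ and $Z=\operatorname{zer}T$.

**Assumption 1.**

i) $C$ is maximally monotone, and $D$ is closed and convex.

ii) For some $\nu\in\,]0,1]$, $F$ is $\nu$-Hölder continuous on every bounded subset of $D$.

iii) $Z\ne\varnothing$, and $\langle u,p-z\rangle\ge0$ for all $z\in Z$, $p\in D$ and $u\in Tp$ (Minty condition).

For a solvable problem, these conditions follow from [7, Assumption 1], with $\nu=\mu/2$ in the notation of that paper. We do not need the growth condition imposed there on the resolvent. Throughout, $x_0\in D$ is the starting point, $z\in Z$ is fixed, and $R=\|x_0-z\|$.

**Definition 1.** The operator $T$ is *hypomonotone of order $\alpha\in[\nu,1]$* on $\Omega\subset D$, with constant $\ell>0$, if
$$\langle u-u',p-p'\rangle\ge-\ell\|p-p'\|^{1+\alpha}\qquad(p,p'\in\Omega,\ u\in Tp,\ u'\in Tp'). \tag{4}$$

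On a bounded set, (4) always holds with $\alpha=\nu$ and $\ell$ a Hölder constant of $F$. The definition therefore adds no hypothesis. If $A$ is monotone and $B$ is $L$-Lipschitz, then (4) holds with $\alpha=1$ and $\ell=L$.

**Example 1.** Let $M$ be monotone and $\nu$-Hölder continuous on $D$, and let $\lambda:D\to\,]0,+\infty[$ be $\alpha$-Hölder continuous on bounded sets. Then $T=\lambda M+N_D$ is pseudo-monotone, but in general it is neither monotone nor locally Lipschitz. Since
$$\langle\lambda(x)Mx-\lambda(y)My,x-y\rangle\ge-|\lambda(x)-\lambda(y)|\,\|My\|\,\|x-y\|,$$
it is hypomonotone of order $\alpha$ on bounded sets.

**Example 2.** Consider minimizing $g/k$ over $D$, where $g\ge0$ is convex with $\nu$-Hölder gradient and $k$ is affine and positive on $D$. The objective is pseudo-convex. Its gradient is the sum of $k^{-1}\nabla g$, which is covered by Example 1, and a locally Lipschitz map. Thus $\alpha=1$.

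Section 5 uses a different structure.

**Assumption 2.** $A=\nabla f$, where $f$ is continuously differentiable on a neighborhood of $D$. Moreover, $C=\partial h$ with $h$ proper, lower semicontinuous and convex, and $B$ is $L$-Lipschitz on $D$ with $L>0$.

**Example 3.** Let $f$ have a locally Hölder gradient and satisfy $\langle\nabla f(x),x\rangle>0$ for $x\neq0$. Let $B$ be Lipschitz with $\langle Bx,x\rangle\ge0$, for instance a skew linear map, and let $C=0$. Assumptions 1 and 2 hold, although (4) may fail for every $\alpha>\nu$.

An *oracle call* is one evaluation of $A$, $B$, $J_{\gamma C}$ or $P_D$, or of $f$ in Section 5. The constants hidden in $O(\cdot)$ in the formal statements and proofs depend only on $\nu$.

## 4. An adaptive forward-backward-forward algorithm

### 4.1. Investigated algorithm

The algorithm repeatedly calls a procedure that treats regularized problems on shrinking balls. Leaving the first ball gives progress toward $Z$. Leaving a later ball shows that the initial radius was too large. Fix $\chi=2^{-12}$ and a stepsize cap $\bar\gamma>0$.

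> **Probe$(x,r,\varepsilon)$.** Set $c_0=x$ and $v_0=0$. For each stage $j=0,1,\dots$:
>
> 1. Set $\rho_j=2^{-j}r$, $\ \tau_j=\dfrac{\chi\varepsilon}{4(j+1)(j+2)}$ and $\sigma_j=\tau_j/\rho_j$. Initialize $w=c_j$, $\Pi=1$ and $\gamma=\min\{\bar\gamma,\chi/\sigma_j\}$.
> 2. Repeat the following until $\Pi\le\chi$.
>    - (a) Set $\theta=\gamma\sigma_j$, $\ y=(1-\theta)w+\theta c_j$ and $p=J_{\gamma C}(y-\gamma(Fy+v_j))$.
>    - (b) If $\gamma^2\|Fp-Fy\|^2>\frac12\|p-y\|^2+\chi\theta\rho_j^2$, halve $\gamma$ and go to (a).
>    - (c) Set $u=(y-p)/\gamma+Fp-Fy-v_j$. Update $w\leftarrow P_D(p-\gamma(Fp-Fy))$ and $\Pi\leftarrow(1-\theta)\Pi$.
>    - (d) If $\|w-c_j\|>\rho_j$, return a *move* with $w$ if $j=0$, and a *failure* if $j\ge1$.
>    - (e) If $\|u\|\le\varepsilon$, return a *success* with $(p,u)$.
> 3. Set $c_{j+1}=w$ and $v_{j+1}=v_j+\sigma_j(w-c_j)$.

> **Algorithm 1.** Choose any $r_0,\varepsilon_0>0$. For $k\ge0$, call Probe$(x_k,r_k,\varepsilon_k)$ and set
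> $$(x_{k+1},r_{k+1},\varepsilon_{k+1})=\begin{cases}\big(\tfrac12(x_k+w),\,2r_k,\,\varepsilon_k\big)&\text{after a move},\\ (x_k,\,r_k/2,\,\varepsilon_k)&\text{after a failure},\\ (x_k,\,r_k/2,\,\varepsilon_k/2)&\text{after a success}.\end{cases}$$
> After a success, output $(p_k,u_k)=(p,u)$.

We drop the index $j$ inside a stage and write $w^+$ for the updated value of $w$. Note that $\theta\le\chi$. In step (c), we have $u\in Tp$ and $y-\gamma(u+v)=p-\gamma(Fp-Fy)$. Hence (3) and the test in (b) give, for every $a\in D$,
$$\|w^+-a\|^2\le\|y-a\|^2-\tfrac12\|y-p\|^2+\chi\theta\rho^2-2\gamma\langle u+v,p-a\rangle. \tag{5}$$

### 4.2. Properties of a probe

Assumption 1 holds in the rest of this section. Put $\mathcal R=\max\{R,r_0\}$.

**Lemma 2.** *After a move, $\|x_{k+1}-z'\|^2\le\|x_k-z'\|^2-r_k^2/8$ for every $z'\in Z$. Moreover, $\sum_kr_k^2\le44\mathcal R^2$.*

*Proof.* In stage $0$ we have $v=0$ and $c=x$. By (5), the Minty condition and convexity,
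$$\|w^+-z'\|^2\le(1-\theta)\|w-z'\|^2+\theta\big(\|x-z'\|^2+\chi r^2\big).$$
Thus $\|w-z'\|^2\le\|x-z'\|^2+\chi r^2$ throughout the stage. If $\|w-x\|>r$, the parallelogram law gives
$$\big\|\tfrac12(x+w)-z'\big\|^2\le\|x-z'\|^2+\tfrac12\chi r^2-\tfrac14r^2,$$
which proves the first claim.

The sum of $r_k^2$ over all moves is therefore at most $8R^2$. By the update rule for $r_k$, each partial sum $S=\sum_{k\le K}r_k^2$ satisfies $S\le r_0^2+32R^2+S/4$. The second claim follows. ∎

In particular, $\|x_k-z\|\le R$ and $r_k\le7\mathcal R$. Within a probe, step (d) ensures that
$$y\in\bar B(c_j,\rho_j)\subset\bar B(x,2r)\subset\bar B(z,15\mathcal R),\qquad\|v_j\|\le\sum_{i}\tau_i=\chi\varepsilon/4. \tag{6}$$
Since $\gamma\le\bar\gamma$, inequality (2) shows that all trial points $p$ lie in one bounded set.

Fix a bounded set $\Omega\subset D$ that contains these points and $D\cap\bar B(z,15\mathcal R)$. Let $H\ge(7\mathcal R)^{1-\nu}/\bar\gamma$ be a $\nu$-Hölder constant of $F$ on $\Omega$, and let $(\alpha,\ell)$ satisfy (4) on $\Omega$. If these conditions hold on all of $D$, one may instead take $\Omega=D$ and $\bar\gamma=+\infty$, and the proofs below are unchanged.

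**Lemma 3.** *Every probe of Algorithm 1 stops after $O\big(1+(Hr^\nu/\varepsilon)^{2/(1+\nu)}\big)$ oracle calls. At a success, $\|p-x\|\le11r$.*

*Proof.* Put $\Lambda_j=H\rho_j^\nu/\tau_j$ and $t=\|p-y\|$. If $\theta\le\chi\Lambda_j^{-2/(1+\nu)}$, then
$$\gamma^2\|Fp-Fy\|^2\le\theta^2\Lambda_j^2\rho^{2-2\nu}t^{2\nu}\le(\chi^2t^2)^\nu(\chi\theta\rho^2)^{1-\nu}\le\chi^2t^2+\chi\theta\rho^2,$$
so the trial is accepted. The choice of $H$ also gives $\bar\gamma\sigma_j\ge1/\Lambda_j$.

Suppose that $\Lambda_j>1$. Then $\theta\ge\frac\chi2\Lambda_j^{-2/(1+\nu)}$ throughout the stage. The stage therefore uses $O(\Lambda_j^{2/(1+\nu)})$ trials, rejected ones included.

For any accepted trial,
$$\|w^+-p\|\le\gamma\|Fp-Fy\|\le\tfrac34t+\chi\rho,\qquad\text{hence}\qquad t\le4\|w^+-y\|+4\chi\rho. \tag{7}$$
If the probe does not stop at (d), then $\|w^+-y\|\le2\rho$ and so $t\le9\rho$. With (6), this gives the bound on $\|p-x\|$.

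Now suppose that $\Lambda_j\le1$. The first trial has $\theta=\chi$ and $y=c_j$, and it is accepted. If the probe does not stop at (d), then (7) gives $t\le4(1+\chi)\rho$, and
$$\gamma\|u+v\|\le\tfrac74t+\chi\rho\le\tfrac{15}2\rho.$$
Since $\gamma=\chi\rho/\tau_j$ and $\tau_j\le\chi\varepsilon/8$, we get $\|u\|\le\frac{15}{16}\varepsilon+\chi\varepsilon/4\le\varepsilon$. So the probe stops at (e).

Finally,
$$\Lambda_j=4\chi^{-1}(j+1)(j+2)2^{-\nu j}\,Hr^\nu/\varepsilon.$$
This tends to $0$, and $\sum_j\Lambda_j^{2/(1+\nu)}=O\big((Hr^\nu/\varepsilon)^{2/(1+\nu)}\big)$. ∎

Lemma 3 does not use (4). That inequality serves only to rule out failures. Define
$$\kappa=\frac{\chi^2}{4}\min_{j\ge0}\frac{2^{\nu j}}{(j+1)(j+2)}\in\,]0,1[.$$

**Lemma 4.** *If $\ell r^\alpha\le\kappa\varepsilon$, the probe does not return a failure.*

*Proof.* Since $\alpha\ge\nu$, the hypothesis gives $\ell\rho_j^\alpha\le\chi\tau_j$ for every $j$. As $s^{1+\alpha}\le1+s^2$ for $s\ge0$, it follows from (4) that, on $\Omega$,
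$$\langle u-u',p-p'\rangle\ge-\chi\sigma_j\big(\|p-p'\|^2+\rho_j^2\big). \tag{8}$$
Let $T_j=T+v_j+\sigma_j(\mathrm{Id}-c_j)$. We show by induction that, whenever stage $j$ is entered, $T_j$ has a zero $\zeta\in\Omega$, and that $\|\zeta-c_j\|\le\rho_j/2$ if $j\ge1$.

*Stage $0$.* For $s\in T_0p$, the Minty condition gives $\langle s,p-z\rangle\ge\sigma_0\langle p-x,p-z\rangle$. This is positive when $\|p-z\|=R+r$. Lemma 1 provides a zero of $T_0$ in $\Omega$.

*Contraction within a stage.* Let $\zeta\in\Omega$ be a zero of $T_j$, so that $u':=-v-\sigma(\zeta-c)\in T\zeta$. Put $d=\|c-\zeta\|$ and $e=\|w-\zeta\|$. By (5) and (8),
$$\|w^+-\zeta\|^2\le\|y-\zeta\|^2-\tfrac12\|y-p\|^2+2\theta\langle\zeta-c,p-\zeta\rangle+2\chi\theta\|p-\zeta\|^2+3\chi\theta\rho^2.$$
Since $y-\zeta+\theta(\zeta-c)=(1-\theta)(w-\zeta)$, we have
$$\begin{aligned}\|y-\zeta\|^2+2\theta\langle\zeta-c,y-\zeta\rangle&\le(1-\theta)^2e^2,\\ 2\theta\langle\zeta-c,p-y\rangle&\le\tfrac14\|p-y\|^2+4\theta^2d^2,\\ \|p-\zeta\|^2&\le3\big(\|p-y\|^2+e^2+\theta^2d^2\big).\end{aligned}$$
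Inserting these bounds and using $\theta\le\chi$, we obtain
$$\|w^+-\zeta\|^2\le(1-\theta)e^2+\theta\chi(5d^2+3\rho^2).$$
Hence, after each accepted trial of the stage,
$$e^2\le\Pi d^2+(1-\Pi)\chi(5d^2+3\rho^2). \tag{9}$$

If $d\le\rho/2$, then (9) gives $e\le\rho/2$. Thus $\|w-c\|\le\rho$, and the probe does not stop at (d). So the induction claim excludes failures.

If the stage is completed, whatever the value of $d$, then $\Pi\le\chi$ and $d\le\rho+e$. Now (9) gives $e^2\le\chi(15\rho^2+12e^2)$, so $e^2\le16\chi\rho^2$. This means that
$$\|\zeta-c_{j+1}\|\le\rho_j/16=\rho_{j+1}/8.$$

*Passage to the next stage.* By step 3, $u'=-v_{j+1}-\sigma_j(\zeta-c_{j+1})$. Every $s\in T_{j+1}p$ therefore has the form
$$s=(u-u')+\sigma_{j+1}(p-\zeta)+(\sigma_{j+1}-\sigma_j)(\zeta-c_{j+1}),\qquad u\in Tp.$$
Since $\sigma_j/\sigma_{j+1}=(j+3)/(2j+2)\le3/2$, we have $|\sigma_{j+1}-\sigma_j|\le\sigma_{j+1}$. Let $\|p-\zeta\|=t:=\rho_{j+1}/4$. Then $p\in\Omega$ by (6), and (8) gives
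$$\langle s,p-\zeta\rangle\ge\sigma_{j+1}t^2\big(1-\tfrac12-17\chi\big)>0.$$
By Lemma 1, $T_{j+1}$ has a zero within distance $3\rho_{j+1}/8$ of $c_{j+1}$. This completes the induction. ∎

### 4.3. Convergence results

**Theorem 1.** *Suppose that Assumption 1 holds, and let $H,\alpha,\ell,\mathcal R$ be as in Section 4.2. Then Algorithm 1 has the following properties.*

i) *For every $\epsilon\in\,]0,\varepsilon_0]$, it outputs an $\epsilon$-solution within*
$$N(\epsilon)=O\left(\mathcal R^2\Big(\frac{H}{\epsilon\varrho}\Big)^{\frac2{1+\nu}}+\frac{\mathcal R^2}{\varrho^2}+\log\frac{\varepsilon_0\mathcal R}{\epsilon r_0}\right)$$
*oracle calls, where $\varrho=\min\{\mathcal R,(\epsilon/\ell)^{1/\alpha}\}$.*

ii) *The sequence $(x_k)$ is Fejér monotone with respect to $Z$ and converges to some $\bar z\in Z$. There are infinitely many successes, and along them $p_k\to\bar z$ and $u_k\to0$.*

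iii) *For a fixed problem, $N(\epsilon)=o\big(\epsilon^{-\frac{2(1+\alpha)}{\alpha(1+\nu)}}\big)$ as $\epsilon\to0$.*

*Proof.* i) Consider the probes up to and including the first success with $\varepsilon_k\le\epsilon$. For all of them, $\varepsilon_k>\epsilon/2$. Put $\varrho'=(\kappa/2)^{1/\nu}\varrho$. By Lemma 4, a failure requires $r_k>\varrho'$. Call a probe *long* if $r_k\ge\varrho'/2$, and *short* otherwise.

The function $r\mapsto r^{-2}\big(1+(Hr^\nu/\epsilon)^{2/(1+\nu)}\big)$ is decreasing. By Lemma 3, the long probes cost in total
$$O\Big(\varrho^{-2}\big(1+(H\varrho^\nu/\epsilon)^{2/(1+\nu)}\big)\sum_kr_k^2\Big). \tag{10}$$
By Lemma 2, they are finite in number, and (10) gives the first two terms of the claimed bound.

A short probe is a move or a success, and a failure is followed by a long probe. Consider the integer
$$m_k=\big(\lceil\log_2(\varrho'/(2r_k))\rceil\big)_+,$$
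which is positive exactly when probe $k$ is short. It decreases by one at a short move, increases by at most one at a success, and is zero before and after every other probe. There are at most $2+\log_2(\varepsilon_0/\epsilon)$ successes, and $m_0\le1+\log_2(\mathcal R/r_0)$. Hence there are $O\big(1+\log\frac{\varepsilon_0\mathcal R}{\epsilon r_0}\big)$ short probes. In particular, the required success occurs.

Among the probes with a given value of $\varepsilon_k$, the short ones come first and their radii double. Summing one geometric series in $r_k$ and another in $\varepsilon_k$, we find
$$\sum_{k\ \mathrm{short}}(Hr_k^\nu/\varepsilon_k)^{2/(1+\nu)}=O\big((H\varrho^\nu/\epsilon)^{2/(1+\nu)}\big). \tag{11}$$
Since $\varrho\le\mathcal R$, this is dominated by the first term of the claimed bound. Lemma 3 now gives i).

ii) Fejér monotonicity follows from Lemma 2. Part i), with $\alpha=\nu$ and $\ell=H$, shows that there are infinitely many successes. Along them, $\|u_k\|\le\varepsilon_k\to0$ and $\|p_k-x_k\|\le11r_k\to0$.

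Let $\bar z\in D$ be a cluster point of $(x_k)$ along the successes. Passing to the limit in $u_k-Fp_k\in Cp_k$ gives $\bar z\in Z$. Then $\|x_k-\bar z\|$ is nonincreasing and has a subsequence tending to $0$. Hence $x_k\to\bar z$.

iii) For small $\epsilon$, we have $\varrho=(\epsilon/\ell)^{1/\alpha}$. The factor multiplying $\sum_kr_k^2$ in (10) then has order $\epsilon^{-2(1+\alpha)/(\alpha(1+\nu))}$, because $\alpha\ge\nu$. The bound (11) is smaller by a factor $\varrho^2$, and the logarithmic term is negligible. For any fixed $k_0$, the first $k_0$ probes have a cost independent of $\epsilon$. So $\sum_kr_k^2$ in (10) may be replaced by $\sum_{k\ge k_0}r_k^2$, which is arbitrarily small. ∎

**Remark 1.** With $\alpha=\nu$, Theorem 1 contains the convergence statement and the rates of [7, Theorems 1, 2 and 4], and it extends convergence of the iterates to $\nu<1$. If $A$ is monotone and $B$ is $L$-Lipschitz, the leading term for small $\epsilon$ is
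$$\mathcal R^2(HL)^{2/(1+\nu)}\epsilon^{-4/(1+\nu)}.$$
For $\nu=1/4$, for example, the exponent drops from $8$ to $3.2$.

## 5. An algorithm for the gradient case

### 5.1. Investigated algorithm

Under Assumption 2, we freeze $B$ at a point $x_k$ and decrease a regularized objective by proximal gradient steps. The number of these steps depends on the work done by $B$ along the path $(x_k)$. Since $B$ has no potential, this work does not telescope. We control it by averaging the iterates at every dyadic time scale.

> **Algorithm 2.** Given $\epsilon>0$, set $\eta=\epsilon/18$, $\delta=\eta/L$ and $q=x_0$. For $k=0,1,\dots$:
>
> - (a) Compute
> $$q^+=\operatorname*{argmin}_y\Big\{h(y)+\langle Aq+Bx_k,y\rangle+2L\|y-x_k\|^2+\frac\eta\delta\|y-q\|^2\Big\},\qquad t=\|q^+-q\|.$$
> - (b) Halve $\delta$ and go to (a) if $f(q^+)>f(q)+\langle Aq,q^+-q\rangle+\eta\max\{\delta,t^2/\delta\}$, or if both $t<\delta$ and $\|Aq^+-Aq\|>\eta$.
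> - (c) If $t\ge\delta$, set $q\leftarrow q^+$ and go to (a). This is a *descent step*.
> - (d) Set $p_k=q^+$ and
> $$s_k=\frac{2\eta}\delta(q-p_k)+Ap_k-Aq,\qquad u_k=s_k+Bp_k-Bx_k-4L(p_k-x_k).$$
> If $\|u_k\|\le\epsilon$, stop and output $(p_k,u_k)$.
> - (e) Set $\hat x_k=P_D(x_k-u_k/(4L))$ and $q\leftarrow p_k$. With $2^{n_k}$ the largest power of two dividing $k+1$, set
> $$x_{k+1}=\frac1{n_k+1}\Big(\hat x_k+\sum_{j=1}^{n_k}x_{k+1-2^j}\Big).$$

Step (a) is one evaluation of a resolvent:
$$q^+=J_{\gamma C}\Big(\gamma\big(4Lx_k+\tfrac{2\eta}\delta q-Aq-Bx_k\big)\Big),\qquad\gamma=\big(4L+\tfrac{2\eta}\delta\big)^{-1}. \tag{12}$$
Consequently, $u_k\in Tp_k$. The test in (b) gives $\|s_k\|\le3\eta$.

### 5.2. Convergence results

Assumptions 1 and 2 hold in this subsection. Suppose that iterations $0,\dots,K-1$ are completed without stopping, and put
$$J=1+\lfloor\log_2\max\{K,1\}\rfloor,\qquad t_k=\|p_k-x_k\|,\qquad b_k=\tfrac32t_k+\|x_{k+1}-\hat x_k\|,\qquad\tilde B=B-Bz.$$

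**Lemma 5.** *For $k<K$, we have $\|x_{k+1}-z\|\le R$, $\ 3\eta/L<t_k\le2R$ and $\|u_k\|\le6Lt_k$. Both $\|x_{k+1}-x_k\|$ and $\|x_{k+1}-p_k\|$ are at most $b_k$. Moreover,*
$$\sum_{k<K}t_k^2\le\tfrac43JR^2,\qquad\sum_{k<K}b_k^2\le4JR^2,\qquad\Big|\sum_{k<K}\langle\tilde Bx_k,x_{k+1}-x_k\rangle\Big|\le4JLR^2.$$

*Proof.* Since $18\eta<\|u_k\|\le3\eta+5Lt_k$, we have $Lt_k>3\eta\ge\|s_k\|$. Therefore
$$\|x_k-p_k-u_k/(4L)\|\le t_k/2.$$
This gives $\|u_k\|\le6Lt_k$ and the two bounds by $b_k$. By (3) and the Minty condition,
$$\|\hat x_k-z\|^2\le\|x_k-z\|^2-\tfrac34t_k^2.$$
By induction and convexity, all $x_k$ lie in $\bar B(z,R)$, and $t_k\le2R$.

Put $e_k=\|x_k-z\|^2$. The variance identity for the average in step (e) gives
$$(e_{k+1}-e_k)+\sum_{j=1}^{n_k}(e_{k+1}-e_{k+1-2^j})\le-\tfrac34t_k^2-\|x_{k+1}-\hat x_k\|^2-\sum_{j=1}^{n_k}\|x_{k+1}-x_{k+1-2^j}\|^2.$$
Call $I=[i2^j,(i+1)2^j]\subset[0,K]$ a *dyadic interval*, and let $d_I$ be the distance between the iterates at its two endpoints. Sum the last inequality over $k<K$. For each of the $J$ dyadic lengths, the left side telescopes to a quantity that is at least $-R^2$. Hence
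$$\sum_{k<K}\big(\tfrac34t_k^2+\|x_{k+1}-\hat x_k\|^2\big)+\sum_{|I|\ge2}d_I^2\le JR^2.$$
By the Cauchy–Schwarz inequality, $b_k^2\le4\big(\frac34t_k^2+\|x_{k+1}-\hat x_k\|^2\big)$. This proves the bounds on the first two sums. It also gives $\sum_Id_I^2\le4JR^2$, where intervals of length one are now included.

For $I=[i,i']$, put $W(I)=\langle\tilde Bx_i,x_{i'}-x_i\rangle$. If $I$ has midpoint $m$ and halves $I',I''$, then
$$|W(I')+W(I'')-W(I)|=|\langle Bx_m-Bx_i,x_{i'}-x_m\rangle|\le\tfrac L2(d_{I'}^2+d_{I''}^2).$$
The interval $[0,K]$ splits into at most $J$ maximal dyadic intervals, each with $|W(I)|\le2LR^2$. Subdividing them down to length one changes the total by at most $\frac L2\sum_Id_I^2\le2JLR^2$. This proves the last bound. ∎

Define $G=f+h+\langle Bz,\cdot\rangle$ and $\Delta=(G(x_0)-G(z))_+$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $0<\epsilon\le LR$. The points used by Algorithm 2 lie in a bounded convex set $\Omega\subset D$ that does not depend on $\epsilon$. Let $H$ be a $\nu$-Hölder constant of $A$ on $\Omega$. Then the algorithm outputs an $\epsilon$-solution after*
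$$O\left(\Big(\frac{L}{\epsilon^2}+\frac{H^{1/\nu}}{\epsilon^{(1+\nu)/\nu}}\Big)\Big(\Delta+LR^2\log\Big(2+\frac{LR}\epsilon\Big)\Big)\right)$$
*oracle calls. Only $O\big((LR/\epsilon)^2\log(2+LR/\epsilon)\big)$ of them evaluate $B$.*

*Proof.* By Lemma 5, $K\le48(LR/\epsilon)^2J$. Hence $J=O(\log(2+LR/\epsilon))$. This bounds the number of outer iterations, each of which evaluates $B$ twice. It remains to count the inner steps.

*A coercive objective.* Let $p\in D$ and $y_s=z+s(p-z)$. The function $s\mapsto h(y_s)$ is convex, finite and lower semicontinuous on $[0,1]$, hence absolutely continuous. At almost every $s$, its derivative equals $\langle c,p-z\rangle$ for any $c\in Cy_s$. The Minty condition at $y_s$ gives $\frac d{ds}G(y_s)\ge-Ls\|p-z\|^2$. Therefore
$$G(p)\ge G(z)-\tfrac L2\|p-z\|^2.$$
Define
$$\phi_k(p)=G(p)-G(z)+\langle\tilde Bx_k,p-x_k\rangle+2L\|p-x_k\|^2.$$
Since $\|x_k-z\|\le R$, we obtain
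$$\phi_k(p)\ge\tfrac L2\|p-x_k\|^2-\tfrac32LR^2. \tag{13}$$

Up to a constant, $\phi_k$ equals $f+h+\langle Bx_k,\cdot\rangle+2L\|\cdot-x_k\|^2$. The objective in (a) is $(2\eta/\delta)$-strongly convex. So every trial that passes (b) satisfies
$$\phi_k(q^+)\le\phi_k(q)-2\eta t^2/\delta+\eta\max\{\delta,t^2/\delta\}.$$
A descent step thus lowers $\phi_k$ by at least $\eta\delta$. The trial that produces $p_k$ raises it by at most $\eta\delta\le\eta^2/L$.

*Boundedness.* By Lemma 5, the points $p_k$ and the vectors $u_k-Fp_k\in\partial h(p_k)$, for $k<K$, are bounded independently of $k$ and $\epsilon$. The subgradient inequality then bounds $h(p_k)$ from above. Hence the starting values $\phi_0(x_0)$ and $\phi_{k+1}(p_k)$ of the inner loops have a common upper bound. By (13), all points $q$ are uniformly bounded. By (12) and (2), so are all points $q^+$. This gives $\Omega$.

If $H\delta^\nu\le\eta$, then $Ht^{1+\nu}\le\eta\max\{\delta,t^2/\delta\}$, and no rejection occurs in (b). Therefore, at all times,
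$$\delta\ge\underline\delta:=\tfrac12\min\{\eta/L,(\eta/H)^{1/\nu}\}.$$
In view of (13), every inner loop is finite. The total number of rejections is at most $\log_2(\eta/(L\underline\delta))$, which is at most $LR^2/(\eta\underline\delta)$.

*Number of descent steps.* Let $K$ now be the index at which the algorithm stops. For $k<K$,
$$\begin{aligned}\phi_{k+1}(p_k)-\phi_k(p_k)&\le-\langle\tilde Bx_k,x_{k+1}-x_k\rangle+\langle Bx_{k+1}-Bx_k,p_k-x_{k+1}\rangle+2L\|p_k-x_{k+1}\|^2\\&\le-\langle\tilde Bx_k,x_{k+1}-x_k\rangle+3Lb_k^2.\end{aligned}$$
By Lemma 5, these differences sum to at most $16JLR^2$, and $K\eta^2/L\le\frac4{27}JLR^2$.

Add up all changes of the objective, starting from $\phi_0(x_0)\le\Delta$, and apply (13) to $\phi_K$. The number $n$ of descent steps then satisfies
$$n\,\eta\,\underline\delta\le\Delta+18JLR^2.$$
Adding the rejections and the $K+1$ trials that reach (d) gives the stated bound. ∎

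## 6. Lower complexity bounds

In this section $C=0$, and a method starts at $0$ and accesses $F$ only through its values. We call $F:\mathbb R^n\to\mathbb R^n$ an *$\epsilon$-chain* if it has two properties:

- If $x_j=0$ for all $j\ge k$, then $(Fx)_j=0$ for all $j>k$.
- If $x_n=0$, then $\|Fx\|>\epsilon$.

The next lemma is the usual resisting oracle argument [4, 12].

**Lemma 6.** *Let $F$ be an $\epsilon$-chain. For every deterministic method on $\mathbb R^{2n}$, there is a $2n\times n$ matrix $U$ with orthonormal columns for which the following holds. When the method is run on $F_U=UF(U^\top\cdot)$, each of the first $n$ points that it queries or outputs satisfies $\|F_Ux\|>\epsilon$.*

*Proof.* Once the method has produced $x^1,\dots,x^k$, choose the column $U_k$ orthogonal to these points and to $U_1,\dots,U_{k-1}$. For the final matrix, the coordinates $j\ge k$ of $U^\top x^k$ vanish. So the answer $F_Ux^k$ is determined by $U_1,\dots,U_k$, and the construction is consistent. The second property of a chain gives the claim. ∎

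Passing from $F$ to $F_U$ preserves Hölder constants, inequality (4), monotonicity, pseudo-monotonicity, the Minty condition and the distance from $0$ to the zero set.

### 6.1. Optimality of Theorem 1

The monotone part of the next construction inverts a triangular map on a simplex. A related device appears in [15]. We add a small nonmonotone term that keeps the residual large along the whole chain.

**Theorem 3.** *Let $0<\nu\le\alpha\le1$ and $H,\ell,R,\epsilon>0$. Put $r=(16\epsilon/\ell)^{1/\alpha}$, and suppose that $r\le R$ and $Hr^\nu\ge32\epsilon$. Let*
$$n=\Big\lfloor R^2\Big(\frac H{32\epsilon r}\Big)^{2/(1+\nu)}\Big\rfloor.$$
*For every deterministic method, there is a problem on $\mathbb R^{2n}$ on which none of its first $n$ points is an $\epsilon$-solution. This problem satisfies Assumption 1 and (4) with global constants $H$ and $\ell$, and it has a zero of norm at most $R$. If $\alpha=1$, its operator is the sum of a monotone operator and an $\ell$-Lipschitz one.*

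*Proof.* Put $m=(Hr^\nu/(32\epsilon))^{2/(1+\nu)}\ge1$ and $d=r/\sqrt m$. Then $n=\lfloor R^2/d^2\rfloor$.

*The monotone part.* For $w\in\mathbb R^n$, define
$$\tau=\big(\max_iw_i-1\big)_+,\qquad S_0=0,\qquad S_j=\big(\max_{i\le j}w_i-\tau\big)_+,\qquad g_j=S_j-S_{j-1},$$
and set $Mw=g$. Then $g\ge0$ and $\sum_jg_j=S_n\le1$, with $S_n=1$ if $\tau>0$. Also $w_j-S_j\le\tau$, with equality if $g_j>0$. Consequently, $\langle w-S,g'-g\rangle\le0$ for every $g'=Mw'$. Adding the symmetric inequality gives
$$\langle w-w',g-g'\rangle\ge\langle S-S',g-g'\rangle=\tfrac12\|g-g'\|^2+\tfrac12(S_n-S_n')^2.$$
Thus $M$ is monotone and $2$-Lipschitz. Since $\|Mw\|\le1$, we get $\|Mw-Mw'\|\le2\|w-w'\|^\nu$.

*The nonmonotone part.* Let $\psi(t)=\min\{t_+,|t-1|\}$, and set
$$Ew=m^{-1}P_{\bar B(0,\sqrt m)}\big(\psi(w_1),\dots,\psi(w_n)\big).$$
This map is $m^{-1}$-Lipschitz and bounded by $m^{-1/2}$. Hence, for every $\beta\in\,]0,1]$,
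$$\|Ew-Ew'\|\le2m^{-1/2}\big(\|w-w'\|/\sqrt m\big)^\beta.$$

*The sum.* Let $\Phi=M+E$. Both terms are componentwise nonnegative, and their $j$th components vanish when $w_j\le0$. The zero set of $\Phi$ is $\{w\le0\}$, so the Minty condition holds. If $w_j=1$ for all $j\ge k$, then $(\Phi w)_j=0$ for $j>k$.

We claim that $w_n=1$ implies $\|\Phi w\|>1/(8\sqrt m)$. This is clear if $\|g\|>1/(8\sqrt m)$, so suppose otherwise. Since $w_n=1$, we have $\sum_jg_j=1$. Consider the indices with $g_j>0$, for which $w_j=S_j+\tau$.

- Those with $w_j<1/8$ carry total weight $\sum g_j\le1/8$.
- Those with $|w_j-1|<1/8$ carry weight at most $1/4+\max_jg_j\le3/8$.

The remaining indices carry weight at least $1/2$ and satisfy $\psi(w_j)\ge1/8$. By the Cauchy–Schwarz inequality, there are at least $16m$ of them. Hence $\|\Phi w\|\ge\|Ew\|\ge1/(2\sqrt m)$, which proves the claim.

*Scaling.* Set $Fx=8\epsilon\sqrt m\,\Phi(\mathbf 1+x/d)$. This is an $\epsilon$-chain that vanishes at $-d\mathbf 1$, a point of norm at most $R$. Its monotone part is $\nu$-Hölder with constant $16\epsilon\sqrt m\,d^{-\nu}=H/2$. The other part is $\beta$-Hölder with constant $16\epsilon r^{-\beta}$. This constant equals $\ell$ for $\beta=\alpha$ and is at most $H/2$ for $\beta=\nu$. Lemma 6 completes the proof. ∎

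The hypotheses of Theorem 3 hold for all small $\epsilon$ if $\alpha>\nu$, and also if $\alpha=\nu$ and $H\ge2\ell$. Under these hypotheses, Theorem 1 with $r_0=R$, $\varepsilon_0=\epsilon$ and $\bar\gamma=+\infty$ gives $O(n)$ oracle calls. The two bounds therefore agree in $H$, $\ell$, $R$ and $\epsilon$, up to a factor depending only on $\nu$. The hard problem depends on $\epsilon$, so there is no conflict with Theorem 1 iii).

### 6.2. The role of additional structure

The operators above are only shown to satisfy the Minty condition. The following complement shows that pseudo-monotonicity alone does not permit an exponent below $2/\nu$.

**Proposition 1.** *Let $Q=R(H/(12\epsilon))^{1/\nu}\ge1$ and $n=\lfloor Q^2/(2+4\ln Q)^2\rfloor$, and suppose that $n\ge6$. For every deterministic method, there is a pseudo-monotone operator on $\mathbb R^{2n}$, with $\nu$-Hölder constant $H$ and a zero of norm at most $R$, on which none of its first $n$ points is an $\epsilon$-solution.*

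*Proof.* Put $\eta=n^{-2}$, $\lambda=2+2\ln n\le n$ and $\varphi(s)=\eta(e^{s_+}-1-s_+)$. The function $\varphi$ is convex and nondecreasing. It satisfies $\varphi\le\varphi'$, $\ \varphi''\le\varphi'+\eta$ almost everywhere, and $\varphi(\lambda-1)>1$. Define
$$a_i(t)=\eta(t-n\lambda)+\min\{\lambda,(t-(i-1)\lambda)_+\},\qquad\Xi(x,t)=\sum_{i=1}^n\varphi(x_i+a_i(t)).$$
Each $a_i$ increases at rate at least $\eta$. So $\Xi(x,t)=1$ has a unique solution $t(x)$, which is Lipschitz in $x$.

Let $g(x)=\nabla_x\Xi(x,t(x))$. Then $g\ge0$ and $\|g\|_1\ge1$. Put $Y=\{x:t(x)\ge n\lambda\}$ and
$$\Phi x=\min\{1,\operatorname{dist}(x,Y)\}\,g(x)/\|g(x)\|.$$
The zero set of $\Phi$ is $Y$, and it contains $-\lambda\mathbf 1$.

*Pseudo-monotonicity.* By convexity of $\Xi(\cdot,t)$,
$$\langle g(x),y-x\rangle\ge0\ \Longrightarrow\ t(y)\le t(x)\ \Longrightarrow\ \langle g(y),y-x\rangle\ge0.$$
Also $t(y)<t(x)$ whenever $x\in Y$ and $y\notin Y$. Hence $\Phi$ is pseudo-monotone.

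*Chain property.* Suppose that $x_j=0$ for $j\ge k$. Since $a_k(k\lambda)\ge\lambda-1$, we have $t(x)<k\lambda$. For $j>k$, it follows that $a_j(t(x))<0$ and $g_j(x)=0$. Every $y\in Y$ satisfies $\varphi(y_n+\lambda)\le1$, so $y_n<-1$. Thus $\|\Phi x\|=1$ whenever $x_n=0$.

*Regularity.* Differentiate along a segment traversed at unit speed. Almost everywhere, $\dot a_i=b_i\dot t$, where $b-\eta\mathbf 1$ is zero or a coordinate vector. The relation $\Xi=1$ gives $\langle g,b\rangle|\dot t|\le\|g\|$. Moreover,
$$|\dot g_i|\le(g_i+\eta)(|\dot x_i|+b_i|\dot t|),\qquad\eta\|b\|_1\le2\eta\le2\langle g,b\rangle,\qquad\eta\le\|g\|.$$
Therefore $\|\dot g\|\le2\|g\|+3\langle g,b\rangle|\dot t|\le5\|g\|$. So $\Phi$ is $6$-Lipschitz. It is also bounded by $1$, hence $\nu$-Hölder with constant $6$.

With $d=(12\epsilon/H)^{1/\nu}$, the operator $2\epsilon\,\Phi(\cdot/d)$ is an $\epsilon$-chain with Hölder constant $H$. It has a zero of norm $d\lambda\sqrt n\le R$. Apply Lemma 6. ∎

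## 7. Conclusion

The question raised in [7] has a two-part answer. Under the hypotheses of that paper alone, the dimension-free exponent $2/\nu$ cannot be lowered by a deterministic method. It does drop for $\nu<1$ once the non-Lipschitz operator is monotone or, with $C$ a subdifferential, a gradient. More generally, it drops whenever the sum is hypomonotone of some order $\alpha>\nu$, and one parameter-free algorithm attains the optimal complexity under the Minty condition for every such order.

Two questions remain. We do not know whether the exponent in Theorem 2 is optimal for $\nu<1$, or whether Theorem 3 extends to pseudo-monotone operators when $\alpha>\nu$. Our numerical constants were chosen to simplify the proofs, and we have not tested the algorithms numerically.
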